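# Maximal polynomial-time extensions of tree-augmented dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal dynamic Bayesian networks (DBN) can be learnt in polynomial time when each attribute has boundedly many parents in the past and at most one in its own time-slice. We determine how far the one-parent restriction can be relaxed. We define a hierarchy of intra-slice structures, called $k$-relaxed, whose lowest level is the tree-augmented DBN, and give an exact polynomial-time learning algorithm for every level. We then prove that the hierarchy is exhaustive. Consider any class of intra-slice graphs of bounded in-degree that is closed under relabelling, deleting attributes and adding isolated ones. Either it is contained in some level, or learning over it is NP-hard, under both the log-likelihood and the minimum description length scores, already with binary attributes and one parent from the past. In particular, among such classes closed under disjoint union, tree augmentation is the largest tractable one, unless P = NP.

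## 1 INTRODUCTION

Longitudinal data exhibit two kinds of dependence. An attribute may depend on earlier measurements, and it may depend on other attributes measured at the same time. Dynamic Bayesian networks (DBN) represent the former by inter-slice edges and the latter by intra-slice edges.

Inter-slice edges cannot form cycles, so they can be chosen separately for each attribute (Dojer, 2006). Intra-slice edges must form a directed acyclic graph (DAG), which makes learning NP-hard (Chickering, 1996). Monteiro et al. (2015) showed that both kinds can be optimized jointly in polynomial time if every attribute has at most one intra-slice parent. Their model is the tree-augmented DBN (tDBN).

This leaves open whether the tree is one tractable choice among many or essentially the only one. We therefore ask: *among all restrictions on the shape of the intra-slice graph, which are the most permissive ones that allow optimal learning in polynomial time?*

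### 1.1 RELATED WORK

Sousa and Carvalho (2018), motivated by the search for large tractable classes of DBN, optimize over graphs consistent with a breadth-first order of the optimal tDBN. Their search space is tied to an order computed from the data, and is not a restriction on shape alone.

Restrictions on shape have mostly been studied for static networks, one class at a time. Polynomial-time algorithms are known for branchings, that is, DAGs of in-degree at most one (Chow and Liu, 1968; Edmonds, 1967), and for tree-augmented naive Bayes (Friedman et al., 1997). They are also known for moral graphs of bounded vertex cover number (Korhonen and Parviainen, 2015) or bounded dissociation number (Grüttemeier and Komusiewicz, 2022).

Gaspers et al. (2012) learn polytrees that become branchings after deleting $k$ edges. They ask whether the same can be done for DAGs that are not polytrees, and for polytrees from which $k$ nodes are deleted. Our results answer the first question positively and the second negatively, unless P = NP.

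Hardness is known for polytrees (Dasgupta, 1999), paths (Meek, 2001), bounded treewidth (Korhonen and Parviainen, 2013), and bounded degree or component size (Grüttemeier and Komusiewicz, 2022). It is also known for arborescences with precedence constraints (Chou et al., 2023). Each of these reductions uses the definition of its class, whereas ours must work for an unspecified class. In this respect the closest precedent we know is the classification of subgraph problems by Jansen and Marx (2015).

### 1.2 OUR APPROACH

We allow two exceptions to the one-parent rule. A small set $A$ of attributes may act as an additional past slice. A second small set $S$, located anywhere in the graph, may supply several parents to any number of attributes. Both sets are learnt, and $k$ bounds their total size.

The set $A$ is handled as Monteiro et al. (2015) handle the past. The set $S$ is harder, since its members can have arbitrarily many ancestors, through which cycles may close. We show that the price of avoiding these cycles is the value of a Steiner problem on the reduced costs of Edmonds' algorithm.

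For the converse, we show that a class outside the hierarchy contains one of two infinite families of subgraphs. We then prove that each family forces hardness, whatever else the class allows or forbids. The preceding time-slice is used to turn these combinatorial instances into data.

Section 2 gives the definitions. Section 3 presents the algorithm and its analysis. Section 4 proves that the hierarchy is exhaustive, and Section 5 concludes.

## 2 THEORETICAL BACKGROUND

Let $V$ be a set of $n$ discrete attributes, and fix $p\ge1$. A transition network consists of an intra-slice DAG $G$ on the attributes at time $t+1$, together with at most $p$ parents at time $t$ for each of them. We write $pa(v)$ for the parents of $v$ in $G$. A source has no parents, a sink has no children, and a *collider* has two parents. Subgraphs need not be induced.

A decomposable score is a sum of local terms $\phi_v$. For $N$ observations, the local log-likelihood (LL) is $-N$ times the empirical entropy of $v$ given all its parents. The minimum description length (MDL) score subtracts $\frac12\log N$ for each parameter. Logarithms are in base two. For a set $U$ of intra-slice parents, let

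$$f_v(U)=\max_W\ \phi_v(U\cup W),\tag{1}$$

where $W$ ranges over sets of at most $p$ attributes at time $t$. Given a class $\mathcal C$ of DAGs, learning an optimal *$\mathcal C$-augmented DBN* amounts to maximizing $\sum_v f_v(pa(v))$ over the members of $\mathcal C$ with node set $V$.

A nonempty class is *admissible* if its in-degrees are bounded by a constant $d$, and it is closed under isomorphism, deletion of nodes and addition of isolated nodes. We do not assume that it is closed under deletion of edges, or even that membership is decidable.

A DAG is *$k$-relaxed* if it has disjoint node sets $A$ and $S$, with $|A|+|S|\le k$, such that:

- every parent of a node in $A$ belongs to $A$;
- every node has at most one parent outside $A$, or has all its parents in $A\cup S$.

The $k$-relaxed DAGs form an admissible class $\mathcal T_k$. The class $\mathcal T_0$ consists of the branchings and gives the tDBN model.

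NP-hardness is meant under polynomial-time Turing reductions. We reduce from vertex cover, from unweighted maximum cut (Garey and Johnson, 1979), and from a restricted form of satisfiability, denoted SAT. In SAT, clauses have two or three literals, and each variable occurs twice positively and once negatively. It is NP-hard by the construction of Tovey (1984), after negating variables where necessary.

## 3 PROPOSED METHOD

The algorithm tries every pair $(A,S)$. For a fixed pair, no edge enters $A$ from outside, so the graph on $A$ can be optimized separately by exhaustive search.

An *option* $(v,U)$ assigns to its *head* $v\in V\setminus A$ a parent set $U\subseteq V\setminus(A\cup\{v\})$. Two kinds are allowed. An *arc* has a single parent, which lies outside $S$. A *junction* has $U\subseteq S$, possibly empty. Parents in $A$ are absorbed into the cost

$$c(v,U)=-\max_{A'\subseteq A}f_v(U\cup A').\tag{2}$$

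It remains to find a cheapest *solution*, that is, a choice of one option per node of $V\setminus A$ that creates no cycle.

### 3.1 OPTIMAL $k$-RELAXED DBN STRUCTURE LEARNING

**Contraction.** We first run the contraction phase of Edmonds (1967), keeping its dual values (Fulkerson, 1974). An option $(v,U)$ *enters* a set $X$ if $v\in X$ and $U\cap X=\emptyset$.

To *create a block* $X$, let $y_X$ be the least current cost of an option entering $X$. Subtract $y_X$ from the cost of every such option, and let $\sigma(X)$ be one whose cost is now zero.

First create a block for each single node. Then, while there are distinct maximal blocks $X_0,\dots,X_\ell$ such that each $\sigma(X_i)$ is an arc with parent in $X_{i-1}$, cyclically, create the block $X_0\cup\dots\cup X_\ell$.

Let $\bar c$ denote the final costs, and let $Y=\sum_Xy_X$. Once the singletons have been created, costs remain nonnegative and zero costs remain zero. Thus $\bar c(\sigma(X))=0$ for every block, and $y_X\ge0$ unless $X$ is a singleton. If $n_X(G)$ options of a solution $G$ enter $X$, then

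$$c(G)=\bar c(G)+\sum_X y_X\,n_X(G).\tag{3}$$

**Seeding.** A *seed* is a sequence of options in which every parent is the head of an earlier option, and every node of $S$ is a head. Heads may repeat. We find a seed of least total $\bar c$.

For nonempty $Q\subseteq S$, let $\tau(v,Q)$ be the least cost of a tree of arcs directed away from $v$ and containing $Q$, or $\infty$ if there is none. Let $\delta$ be the shortest-path distance along arcs. The recurrence of Dreyfus and Wagner (1971) gives $\tau(v,\{s\})=\delta(v,s)$ and, for $|Q|\ge2$,

$$\tau(v,Q)=\min_{u,\ \emptyset\ne Q'\subsetneq Q}\big[\delta(v,u)+\tau(u,Q')+\tau(u,Q\setminus Q')\big].\tag{4}$$

Set $g(\emptyset)=0$ and, for nonempty $T\subseteq S$,

$$g(T)=\min\big[g(T\setminus Q)+\bar c(v,U)+\tau(v,Q)\big],\tag{5}$$

where the minimum is over nonempty $Q\subseteq T$ and junctions $(v,U)$ with $U\subseteq T\setminus Q$. Listing each chosen junction followed by its tree, from the root outwards, gives a seed of cost $g(S)$.

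**Completion.** A block $X$ is *expanded from* $v\in X$ as follows. For a singleton, nothing is done. Otherwise, rotate the cycle that formed $X$ so that $v\in X_0$, and select $\sigma(X_1),\dots,\sigma(X_\ell)$. Then expand $X_0$ from $v$, and each other $X_i$ from the head of $\sigma(X_i)$.

To *settle* a maximal block through an option with head in it, select that option and expand the block from the head. Scan the seed in order. Whenever the head of an option lies in an unsettled maximal block, settle that block through the option. Afterwards, repeatedly take an unsettled maximal block $X$ such that all parents of $\sigma(X)$ are settled, and settle it through $\sigma(X)$.

Algorithm 1 summarizes the method.

**Algorithm 1:** Optimal $k$-relaxed DBN structure learning

```
Input:  attributes V; longitudinal data; a decomposable score; p; k
Output: an optimal DBN whose intra-slice graphs are k-relaxed
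1  For each transition t → t+1:
2      For each disjoint pair (A,S) with |A|+|S| ≤ k:
3          Find the best DAG on A and compute the costs in Eq. (2)
4          Contract, obtaining the blocks and the reduced costs
5          Find a cheapest seed by Eqs. (4) and (5)
6          Complete the seed to a solution
7      Keep the best graph, with the parents attaining Eqs. (1) and (2)
```

**Theorem 1.** *For every decomposable score, Algorithm 1 returns an optimal $\mathcal T_k$-augmented DBN.*

*Proof.* Fix $(A,S)$. We first show that every seed costs at least $g(S)$. Deleting each option whose head has already appeared leaves a seed of no greater cost. Its arcs form disjoint trees, each rooted at the head of a junction. Discard the trees that miss $S$, and order the others by the positions of their junctions. The parents of a junction are earlier heads in $S$, so they lie in earlier trees. Applying Eq. (5) to these trees in turn gives the claim.

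Now let $G$ be any solution. Each singleton is entered exactly once. Each block is entered at least once, by the option of its first node in a topological order; this is the cluster inequality of Jaakkola et al. (2010). The options of $G$ in topological order form a seed. By Eq. (3),

$$c(G)\ge \bar c(G)+Y\ge g(S)+Y.\tag{6}$$

We show that completion attains this bound. By induction on the block, expanding $X$ from $v$ selects arcs of zero reduced cost that form a tree on $X$ directed away from $v$. By the same induction, a block $X'\subseteq X$ is entered by exactly one of these arcs if $v\notin X'$, and by none otherwise.

During the scan, all earlier heads are settled, so each option selected from the seed has settled parents. After the scan, all of $S$ is settled. If the procedure then stalled, each unsettled maximal block $X$ would have as $\sigma(X)$ an arc from another such block. These arcs would contain a cycle of blocks, contradicting the end of the contraction phase.

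Hence all nodes are settled, and the result is acyclic. The option through which a maximal block is settled enters precisely the blocks containing its head. Every block is therefore entered exactly once. Only options from the seed can have positive reduced cost, so Eq. (3) bounds the total cost by $g(S)+Y$. This matches Eq. (6). Trying all pairs $(A,S)$ covers exactly $\mathcal T_k$. □

### 3.2 COMPLEXITY ANALYSIS

**Theorem 2.** *For fixed $k$ and $p\ge1$, Algorithm 1 uses $O(n^{p+k+2})$ local score evaluations and further operations per transition.*

*Proof.* There are $O(n^k)$ pairs $(A,S)$. Each gives $O(n^2)$ options, whose costs require $O(n^p)$ evaluations apiece. Fewer than $2n$ blocks are created, so contraction and completion take $O(n^3)$ operations, as do shortest paths. Equations (4) and (5) take $O(n^2)$ operations for fixed $k$. □

For $k=0$, the number of evaluations is of the same order as in the tDBN algorithm. Each additional level costs a factor of $n$.

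### 3.3 EXTENSIONS

A stationary network is obtained by pooling the transitions. A higher Markov order only changes the range of $W$ in Eq. (1).

The method also optimizes over the DAGs that become branchings after deleting $k$ edges. Guess the at most $k$ nodes with several parents, together with their parent sets. Let $S$ be the union of these sets, so that $|S|\le2k$, and let $A=\emptyset$. Give a prohibitively large cost to every option inconsistent with the guess. The proof of Theorem 1 holds for arbitrary costs, which answers the first question of Gaspers et al. (2012) mentioned above.

## 4 HARDNESS RESULTS

This section proves that no tractable admissible class lies outside the hierarchy.

**Theorem 3.** *Let $\mathcal C$ be an admissible class contained in no $\mathcal T_k$. For every fixed $p\ge1$, learning an optimal $\mathcal C$-augmented DBN is NP-hard under LL and under MDL, even for binary attributes and a single transition.*

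Let $\mathcal D$ consist of all subgraphs of members of $\mathcal C$ that have in-degree at most two. It is closed under taking subgraphs and adding isolated nodes.

### 4.1 TWO UNAVOIDABLE FAMILIES

Attaching a *pendant* at $w$ means adding new nodes $u,z$ and edges $w\to z\leftarrow u$. A *star* is a single node with pendants attached. Let $\Lambda$ be the star with one pendant, that is, a v-structure, and let $m\Lambda$ denote $m$ disjoint copies. The *broom* $B_m$ is a directed path of $m$ edges with $m$ pendants at its last node.

**Lemma 1.** *If $\mathcal C$ is contained in no $\mathcal T_k$, then $\mathcal D$ contains every $m\Lambda$ or every $B_m$.*

*Proof.* Both families are nested, so otherwise there is an $m$ for which $\mathcal D$ contains neither graph. Let $G\in\mathcal C$. Let $Z$ be the nodes of a maximal collection of disjoint copies of $\Lambda$ in $G$, so $|Z|<3m$.

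Call $z\in Z$ *deep* if a directed path of $m$ edges ends at it. Let $A$ consist of the other nodes of $Z$ and their ancestors. Then $A$ is closed under taking parents, and $|A|\le3m(d+1)^m$.

For each deep $z$, choose such a path. Outside it, choose a maximal collection of disjoint pairs $(u,v)$ with $u,z\in pa(v)$. There are fewer than $m$ pairs, as $G$ does not contain $B_m$. Let $R$ consist of $Z$ and all these paths and pairs, so $|R|\le9m^2$. Let $S$ consist of the nodes outside $A$ that belong to $R$ or have a child in $R$.

Suppose that $v$ has two parents outside $A$. If $v\in R$, all its parents lie in $A\cup S$. If $v\notin R$, maximality of $Z$ puts one of these two parents, say $z$, in $Z$. It is deep, since $z\notin A$. Maximality of the pairs for $z$ then puts every other parent of $v$ in $R$. Thus $G$ is $k$-relaxed for a $k$ depending only on $m$ and $d$, a contradiction. □

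### 4.2 FROM WEIGHTS TO LONGITUDINAL DATA

The *selection problem* has as input a node set $V$ and a list of options $(v,U)$, now with arbitrary parent sets of size one or two. Each option has a positive integer weight, written in unary. The task is to choose at most one option per head, with maximum total weight, so that the resulting graph belongs to $\mathcal D$.

Static LL scores cannot reproduce arbitrary weights, since they do not distinguish equivalent DAGs. Parents from the past remove this obstacle.

**Lemma 2.** *The selection problem reduces to learning an optimal $\mathcal C$-augmented DBN from binary data, under either score.*

*Proof.* Let $\Omega$ be a multiset of vectors $x\in\{0,1\}^V$ in which every set of at most $d+4$ coordinates is uniformly distributed. One can be built in polynomial time (Alon et al., 1986). The values of $V$ at time $t+1$ consist of $M$ copies of $\Omega$, and their values at time $t$ are zero.

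We add attributes called *markers*, which are zero at time $t+1$. Each marker reserves its own copies of $\Omega$ and marks some rows in them. At time $t$, it equals one exactly on those rows. Let $\beta$ be twice the largest weight.

- Each node $v$ has one marker of strength $b=\beta$ and $p-1$ markers of strength $b=2\beta$. Such a marker marks the rows with $x_v=1$ in $2b$ copies.
- Each option $(v,U)$ of weight $w$ has a marker. Put $a=2(\beta+w)$ and $\pi=\bigoplus_{u\in U}x_u$. This marker marks the rows with $x_v=1$ in $a$ copies, and the rows with $x_v=\pi$ in another $a$ copies.

Let $\rho$ be the number of reserved copies, and take $M=4|V|\rho^2$.

Constant variables have local LL zero and contribute nothing as parents. Consider $v\in V$ with intra-slice parents $P\subseteq V$, $|P|\le d$, and a set $W$ of markers as past parents. These markers mark disjoint sets of rows, so the local LL divided by $|\Omega|$ is

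$$-M+\sum_{z\in W}\mu_z\big(1-H_z(x_v\mid x_P)\big)+\mu_0\big(1-H_0(x_v\mid x_P)\big).\tag{7}$$

Here $z$ marks $\mu_z|\Omega|$ rows, $H_z$ is entropy on these rows, and the index $0$ refers to all remaining rows.

Each configuration of $(x_v,x_P)$ keeps at least a fraction $1-\rho/M$ of its rows among the remaining ones. There, the conditional probabilities of $x_v$ have the form $(1+\theta)/2$ with $|\theta|\le\rho/M$. The binary entropy $h$ satisfies $1-h((1+\theta)/2)\le\theta^2$. The last term of Eq. (7) therefore lies between $0$ and $\rho^2/M=1/(4|V|)$.

Call the summand of $z$ its *gain*. A marker of strength $b$ has gain $b$ for its own node and zero for the others. The marker of $(v,U)$ has $\mu_z=a$. On its rows, $(x_v,\pi)$ equals $(1,1),(1,0),(0,0)$ with probabilities $\frac12,\frac14,\frac14$. By the uniformity of $\Omega$, its gain is:

- $a/2=\beta+w$ for $v$, when $U\subseteq P$;
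- $a(1-h(1/4))$ for $v$, when $U\not\subseteq P$;
- at most $a(1-\frac34h(1/3))$ for a node of $U$, and zero for any other node.

Except in the first case, the gain is less than $a/3\le\beta$. The best total gain for $v$ is therefore $(2p-1)\beta$ plus the largest weight of an option $(v,U)$ with $U\subseteq P$, taken as zero if there is none. Let $\omega(G)$ be the sum of these largest weights over $v\in V$.

The best LL for an intra-slice graph $G$, divided by $|\Omega|$, is thus a constant plus $\omega(G)$ plus an error in $[0,1/4]$. With $n$ attributes in all, the MDL penalty is at most $n2^{d+p}\log(M|\Omega|)$. Replicating the elements of $\Omega$ polynomially many times makes this smaller than $|\Omega|/4$. Under either score, an optimal network then maximizes the integer $\omega$.

The options attaining $\omega(G)$ form a subgraph of $G$, and hence a feasible selection. Conversely, a feasible selection is contained in a member of $\mathcal C$, which can be restricted to $V$ and padded with isolated markers. The two optima are equal. □

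We use the following conventions. A node is *served* if one of its options is chosen. We make nodes *mandatory* by adding to their options a constant larger than the sum of all original weights. Solving the instance then decides whether all mandatory nodes can be served, and maximizes the original weight, or *bonus*, subject to serving them. To *fix* a graph, we make each of its non-sources mandatory, with its parent set as its only option. Nodes with no stated options are sources.

### 4.3 DISJOINT V-STRUCTURES

Assume that $\mathcal D$ contains every $m\Lambda$. By Zorn's lemma, there is a maximal family of connected DAGs that includes $\Lambda$ and whose finite disjoint unions, with repetitions, all belong to $\mathcal D$. Call these unions *free*. By maximality, subgraphs of free graphs are free. We write $+$ for disjoint union.

**Lemma 3.** *Given non-free DAGs $H_1,\dots,H_q$, there is a DAG $G_0$ such that $G_0+F\in\mathcal D$ for every free $F$, and $G_0+H_i\notin\mathcal D$ for every $i$.*

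*Proof.* Replace each $H_i$ by a non-free component. Consider the nonnegative integer vectors $m$ such that $\sum_jm_jH_j+F\in\mathcal D$ for all free $F$. The zero vector is one. Each coordinate is bounded, since otherwise the maximal family could be enlarged. Take a maximal vector $m$. For each $i$, some free $F_i$ satisfies $\sum_jm_jH_j+H_i+F_i\notin\mathcal D$. Set $G_0=\sum_jm_jH_j+\sum_iF_i$. □

By fixing a separate copy of $G_0$, we can thus *forbid* finitely many non-free subgraphs while keeping every free selection feasible. These graphs depend only on $\mathcal C$.

A *switch* is a finite instance whose heads are all mandatory, with three node sets $P_1,P_2,P_3$ of size two, called *ports*. A port is *used* by adding a new sink with that parent set. We require that:

- some way of serving the heads gives a free graph when $P_1$ and $P_2$ are used;
- some way gives a free graph when $P_3$ is used;
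- every way gives a non-free graph when $P_3$ is used together with $P_1$ or $P_2$.

A switch makes the selection problem NP-hard. Given a SAT formula, take one copy per variable, with $P_1,P_2$ standing for its positive occurrences and $P_3$ for its negative one. Add a mandatory node per clause, whose options are the ports of its occurrences. Forbid the finitely many non-free DAGs in the third requirement. All mandatory nodes can then be served exactly when the formula is satisfiable. Variable gadgets of this kind appear in the polytree reductions of Dasgupta (1999) and Gaspers et al. (2012).

**Lemma 4.** *If $\mathcal D$ contains every $m\Lambda$, the selection problem is NP-hard.*

*Proof.* Suppose that it is not. We show that more and more graphs must be free, until a reduction from SAT becomes available.

*Step 1: stars are free.* Let $\Lambda_{ij}$ be the graph $a\to z\leftarrow b$ with $i$ pendants at $a$ and $j$ at $b$. It contains stars with $i+1$ and $j+1$ pendants, and $\Lambda_{00}$ is free. If some star is not free, there is therefore a maximal pair $(i,j)$ with $\Lambda_{ij}$ free.

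Fix $\Lambda_{ij}-z$, add new nodes $u_1,u_2$, and take the ports $\{a,u_1\},\{b,u_2\},\{a,b\}$. Using the first two gives two free stars. Using the third gives $\Lambda_{ij}$ and isolated nodes. Using the third with another creates $\Lambda_{i+1,j}$ or $\Lambda_{i,j+1}$. This is a switch, a contradiction.

*Step 2: attaching pendants at nodes of a free graph $K$ gives a free graph.* We use induction on the number of edges of $K$, with Step 1 as the base. Let $e$ be an edge of $K$. Suppose that $H$ is non-free and is obtained from $K$ with as few pendants as possible. Removing one of them, attached at $w$, leaves a free graph $H^-$.

Given a vertex cover instance, take a copy of $H^-$ for each vertex $i$, and write $w_i$ for its copy of $w$. Fix each copy, except that $e$ may be omitted and keeping it earns bonus one. For each edge $\{i,j\}$, add a new source $u$ and a mandatory node with options $\{w_i,u\}$ and $\{w_j,u\}$. Forbid $H$.

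A copy that receives a further pendant must omit $e$. A copy that omits $e$ remains free with any number of pendants, by induction. The maximum bonus is therefore the number of vertices minus the size of a minimum vertex cover, a contradiction.

*Step 3: rewiring preserves freeness.* Let $K$ be free, and let $y$ have two parents $u_1,u_2$ with no other neighbours. Let $w$ be any node other than $u_1,u_2$. *Rewiring* deletes $u_2$ and adds a new node with parents $\{w,u_1\}$. Suppose that the result $H$ is not free.

Fix $K$, except that $y$ may take either $\{u_1,u_2\}$ or a new source $\{u_3\}$. Take the ports $P_i=\{w,u_i\}$. The first choice, with $P_3$ used, gives $K$ with a pendant. The second, with $P_1,P_2$ used, gives a copy of $K-u_2$ with two pendants. Both are free by Step 2. Using $P_i$ while $u_i$ is a parent of $y$ creates $H$. This is again a switch.

*Step 4: a sufficient condition for freeness.* Let $\Theta$ be the seven-node tree formed by a collider whose two parents are colliders. A *handle* of a collider is a parent that is a source and has at most one other child, which must have no other parent. That child, if present, is the *tip* of the handle.

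Suppose that in a DAG $G$ of in-degree at most two, every collider is either assigned a handle or is *special*. Both parents of a special collider must be tips of assigned handles, and no two special colliders may share a parent. We claim that $G$ is free if it has no special colliders, or if $\Theta$ is free.

Start with the sources of $G$, the tips of assigned handles and the special colliders, with their incoming edges. Give each tip a temporary second parent. Every component is a single node, a copy of $\Lambda$ or, for a special collider, a copy of $\Theta$. This graph is free.

Add the remaining nodes in topological order. A node with one parent, or a collider whose handle has no tip, is covered by Step 2. A collider whose handle has a tip is added by rewiring, which removes the temporary parent of that tip. We arrive at $G$, proving the claim.

*Step 5: reduction when $\Theta$ is not free.* For each variable of a SAT formula, create nodes $v_0,\dots,v_3$, indexed modulo four. Let $v_1,v_3$ stand for its positive occurrences and $v_2$ for its negative one. Each $v_i$ has a fixed child $v_i'$ and a single option $\{q_i,v_{i+1}\}$ of bonus one.

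Here $q_i$ is a fixed collider, one of whose parents is a new source. For $i\ne0$, its other parent is $v'$, where $v$ stands for the cyclically preceding occurrence in the same clause. For $i=0$, its other parent is another new source. Forbid $\Theta$.

Serving both $v_i$ and $v_{i+1}$ creates $\Theta$. A bonus of two per variable thus requires serving $\{v_1,v_3\}$ or $\{v_0,v_2\}$. Reading served occurrences as false defines an assignment. It satisfies the formula, since serving every occurrence of a clause creates a directed cycle.

Conversely, serve the nodes according to a satisfying assignment. The unserved $v_i$ are sources, so a directed cycle would have to pass through every occurrence of a clause, which is impossible. Each $q_i$ has its new source as a handle, and each served $v_i$ has the handle $v_{i+1}$. The graph is free by Step 4. Thus a bonus of two per variable is attainable exactly for satisfiable formulas.

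*Step 6: reduction when $\Theta$ is free.* Create a mandatory node for each variable $x$ and each clause $c$. For an occurrence $o$ of $x$ in $c$, create nodes $a_o,b_o$ with fixed children $a_o',b_o'$. Give $a_o$ the option $\{b_o,x\}$ and $b_o$ the option $\{a_o,c\}$, each of bonus one. Acyclicity allows at most one of the two.

The node $x$ takes as parents the nodes $a_o'$ of its two positive occurrences, or that of its negative occurrence. The occurrences it takes are read as false. The node $c$ takes a single parent $b_o'$, for one of its occurrences.

If $x$ takes $a_o'$, serving $a_o$ creates a cycle. If $c$ takes $b_o'$, serving $b_o$ creates a cycle. A bonus of one per occurrence therefore forces every clause to take a true occurrence.

Conversely, given a satisfying assignment, let each clause take a true occurrence. Serve $a_o$ for these occurrences and $b_o$ for all others. The parents of variable and clause nodes are then children of sources, so there is no cycle. In each pair $a_o,b_o$, the unserved node is a handle of the served one. The variable nodes with two parents are special. The graph is free by Step 4.

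One of Steps 5 and 6 applies, which is the desired contradiction. □

### 4.4 BROOMS

**Lemma 5.** *If $\mathcal D$ contains every $B_m$, the selection problem is NP-hard.*

*Proof.* Consider a path $t_L\to\dots\to t_1\to s$, where $t_j$ has position $j$ and $s$ has position zero. We attach three kinds of *ornament* at $s$:

- a pendant;
- a *fork*, consisting of a new source $u$ and two new sinks with parents $\{s,u\}$;
- a *triangle*, consisting of a new child $u$ of $s$ and a new sink with parents $\{s,u\}$.

Each ornament contains a pendant, and hence a single child of $s$, as a subgraph. An ornament is *unlimited* if the path with any number of copies of it belongs to $\mathcal D$ for every $L$. Pendants are unlimited by hypothesis.

Suppose that $O$ is unlimited and $O'$ is not. Take the largest $m$ such that $m$ copies of $O'$ are allowed together with any number of copies of $O$, for every $L$. Then $m+1$ copies are disallowed for some length $L_0$ and some number $m_0$ of copies of $O$. Fix $m$ copies of $O'$ and $m_0$ copies of $O$. For $L\ge L_0$, this *permits* any further copies of $O$ and *forbids* a further copy of $O'$.

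*The common construction.* Let $\Gamma$ be a maximum cut instance without isolated vertices, and let $\nu$ be twice its number of edges. Each case below specifies $L$ and $\nu$ positions in $\{1,\dots,L-1\}$, called *sites*. Split the sites into consecutive groups, one of size $\deg(i)$ for each vertex $i$. Let $I_i$ be the smallest interval containing its group. Replace the nodes at positions in $I_i$ by two parallel *tracks*.

Every node at a position $j<L$ is mandatory. It may take as its only parent a node at position $j+1$, which must be on its own track if both positions lie in the same interval. A track node may instead *park*, by taking a parent set that contains $s$. The set $\{s\}$ is always offered. Parking earns a premium larger than all the bonuses below together.

An ancestor of $s$ cannot park. When all mandatory nodes are served, the ancestors of $s$ thus form a path of length $L$ through one track of each interval. In every case below, parking all the other track nodes is feasible, for any choice of tracks. An optimal selection therefore parks exactly one track per vertex, which defines a cut of $\Gamma$.

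Assign to each edge $\{i,j\}$ its own site in $I_i$ and its own site in $I_j$. Split their four nodes into two pairs $\{a,b\}$, each with one node from either site. A *straight* pairing matches first tracks together and second tracks together. A *crossed* pairing does the opposite.

Suppose that the best bonus of a pair is one if at least one member parks, and zero otherwise. With straight pairings, an edge then earns two if it is cut and one otherwise, so the optimum gives a maximum cut. We arrange this in Cases 1, 3 and 4.

*Case 1: forks are not unlimited.* Permit pendants and forbid a further fork. Take $L=\max(L_0,\nu+1)$ and sites $1,\dots,\nu$. Give each pair a new source $u$, and let either member park with $\{s,u\}$ for bonus one. One member doing so creates a pendant, and both doing so creates a fork. The bonus is as required.

*Case 2: forks are unlimited and triangles are not.* Permit forks and forbid a further triangle. Choose $L$, the sites and the options as in Case 1, and also let $u$ take $\{s\}$ for bonus one. This last option creates a triangle if combined with either of the others. A pair thus earns two if both members park, and one otherwise. With crossed pairings, an edge earns three if it is cut and two otherwise.

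In the remaining cases, triangles are unlimited. A *chord* at position $j$ is a new sink with parents $\{s,t_j\}$. Let $L=\nu^2+1$. For $J\subseteq\{1,\dots,L-1\}$, let $G(J,m)$ be the path with chords at $J$ and $m$ triangles. Starting with $J=\emptyset$, add positions one at a time while preserving

$$G\big(J,(\nu+1-|J|)L\big)\in\mathcal D.\tag{8}$$

Stop when $|J|=\nu$ or when no position can be added. Each membership test is one query to the selection problem, obtained by fixing the graph.

*Case 3: $|J|=\nu$.* Take $J$ as the sites. In each pair, let $a$ park with $\{s,b\}$ and let $b$ park with $\{s,a\}$, each for bonus one. Acyclicity allows at most one of these options. If exactly one member parks, earning the bonus creates a chord at the site of the other. If both park, it creates a triangle. Each site receives at most one chord, and fewer than $L$ nodes park. The resulting graph is a subgraph of $G(J,L)$, which belongs to $\mathcal D$ by Eq. (8). This case adapts the idea of paths avoiding forbidden pairs (Gabow et al., 1976).

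*Case 4: $|J|<\nu$.* Fix the chords at $J$ and $(\nu-|J|)L$ triangles. By Eq. (8), another $L$ triangles are allowed. By the stopping rule, a chord at any other position below $L$ is disallowed. The positions in $\{1,\dots,L-1\}\setminus J$ number at least $\nu(\nu-1)+1$ and form at most $\nu$ runs. Some $\nu$ of them are therefore consecutive, and we take these as the sites.

Give each pair a new node with options $\{s,a\}$ and $\{s,b\}$, of bonus one. Choosing a member on the path creates a disallowed chord. Choosing a parked member creates a triangle, and all such choices are feasible together because fewer than $L$ nodes park. The bonus is again as required. □

*Proof of Theorem 3.* By Lemma 1, either Lemma 4 or Lemma 5 applies. Lemma 2 transfers the hardness to DBN learning. □

### 4.5 CONSEQUENCES

**Corollary 1.** *Assume P ≠ NP, and consider LL or MDL with fixed $p\ge1$.*

1. *An admissible class is contained in an admissible class with a polynomial-time learning algorithm if and only if it is contained in some $\mathcal T_k$.*
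2. *An admissible class that is closed under disjoint union and has such an algorithm contains only branchings.*

*Proof.* The first statement follows from Theorems 1–3. For the second, if some member has a node with several parents, then $\mathcal D$ contains every $m\Lambda$, and Lemmas 2 and 4 apply. □

Every broom is a polytree of in-degree two that becomes a branching when one node is deleted. By Lemma 5, finding an optimal polytree with this property is NP-hard. This settles the second question of Gaspers et al. (2012), already for $k=1$.

The same lemma explains the first condition in the definition of $\mathcal T_k$. One attribute may serve as an extra parent of all the others, provided that it has boundedly many ancestors. Without that bound, the class contains all brooms and learning becomes NP-hard.

## 5 CONCLUSION

The one-parent rule of the tDBN can be relaxed in two ways: a bounded set of attributes may be treated as part of the past, and another bounded set may supply multiple parents throughout the slice. Optimal networks with both features can be learnt in polynomial time. Unless P = NP, every tractable admissible class is contained in one of these models. Algorithm 1, with a suitable constant $k$, therefore scores at least as well as the optimum over any such class, on every dataset.

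The result identifies the most permissive tractable classes. It does not classify their subclasses, some of which, such as paths, are hard. It also leaves aside unbounded in-degree and search spaces that depend on the data. The algorithm has not been evaluated experimentally, and its enumeration of $(A,S)$ limits it to small $k$ unless prior knowledge restricts these sets.
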